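# A Sharp Order Barrier for Linear Zero-Stable Distributed Zeroth-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Tong and Sun combine two-point Rademacher estimates, momentum and gradient tracking in a single-loop method, ZO-MGT. They state that momentum suppresses the error caused by heterogeneity at a quadratic rate. We determine how far such suppression can go among linear time-invariant methods that use these estimates and exchange $p$ vectors per iteration. Memory is unrestricted, but the method must be *zero-stable*: without gradient input it has no exponentially growing mode, however slow the network.

Let $\tau$ be the constant in the convergence rate $\tau L\Delta/T$. Fix $p$ and a mixing parameter $\rho\in[1/2,1)$, and take $N\ge 2p+2$ agents and a large dimension $d$. In the worst case over smooth non-convex costs and symmetric networks, the least possible $\tau$ is $\Theta(d/N+d^{1/(4p+1)})$. Above this threshold, the least consensus error caused by heterogeneity $\zeta$ is $\Theta(d\zeta^2L^{-2}\tau^{-(4p+1)})$. An explicit algorithm attains both bounds. ZO-MGT cannot exceed the exponent 4, whereas 9 is optimal for its two exchanged vectors. We also show that its stated quadratic suppression of the stationarity floor is false.

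## I. Introduction

In distributed optimization, $N$ agents exchange messages with their neighbors to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where only agent $i$ can evaluate $f_i$. Distributed gradient descent [2], EXTRA [3], Exact Diffusion [4] and gradient tracking [5] all have the same form. In each iteration an agent computes one gradient, sends one or two vectors, and applies a fixed linear update. Such single-loop methods can be studied together as linear dynamical systems [6].

When only function values are available, the gradient is replaced by a randomized finite difference [7], whose variance is about $d\|\nabla f_i\|^2$. This has two consequences. The local gradients need not vanish at a solution, so heterogeneity becomes persistent noise. Moreover, noise drives the agents apart, which changes their gradients and produces more noise. This feedback can limit the speed of a method however many agents there are.

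Su, Tong and Sun [1] place a momentum filter with factor $\beta$ in front of the tracker. They state an $O(1/T)$ rate and a heterogeneity floor proportional to $(1-\beta)^2$, and they observe this power in measurements of the consensus error. This raises the question of whether more elaborate local filtering can give an arbitrarily high power without more communication.

Existing lower bounds do not answer it. The first-order bounds of [8], [9] allow inner gossip loops, so they do not isolate the cost of a single loop. Those of [10] concern stochastic gradient tracking itself. The mean-square stability theory of [11] concerns centralized zeroth-order methods.

The closest ideas come from control theory. Bode [13] limited the roll-off of a single feedback loop that stays stable when its gain is reduced. Tegling, Bamieh and Sandberg [16] showed that standard consensus of order three or more becomes unstable on poorly connected networks. Cascades of consensus stages reach higher orders [17], [18]. Conformal maps were used for gain margins in [14], and gain margins for noiseless distributed convergence rates in [15]. Our Lemma 3 adapts the mean-square small-gain argument [12]. The words "zero-stable" and "order barrier" are borrowed from Dahlquist's theory of multistep methods; see [19]. To our knowledge, these works give no sharp relation between the number of exchanged vectors, the speed and the noise floor.

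In this paper we establish that relation for linear, time-invariant, zero-stable methods on symmetric networks. Write $\delta=1-\rho\le 1/2$. The contributions are as follows.

1. **A lower bound that does not depend on memory.** For $d\ge3$ and $N\ge2p+2$, there is a network on which every such method with $p$ exchanged vectors and rate $\tau L\Delta/T$ has worst-case consensus error at least
$$C^{-p}\,\frac{d\zeta^2}{L^2\tau}\Big(1+\frac{\delta\tau^2}{p^2}\Big)^{-2p}.$$
Its stationarity floor is $\Omega(d\zeta^2/(N\tau))$.

2. **A matching algorithm for non-convex heterogeneous costs.** If also $p$ is at most a small constant times $\log(d\sqrt\delta)$, the optimal $\tau$ is, up to universal constants,
$$\frac dN+\frac p{\sqrt\delta}\,\big(d\sqrt\delta\big)^{1/(4p+1)}.$$

3. **The limit of ZO-MGT.** For large $d\delta$, no tuning gives a worst-case $\tau$ of smaller order than $d/N+(d/\delta^3)^{1/4}$. This order is attained once the initial momentum is rescaled. At step sizes allowed in [1], the stationarity floor can be linear in $1-\beta$.

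Section II defines the class of methods and the algorithm. Section III proves the lower and upper bounds. Section IV treats ZO-MGT, and Section V concludes.

## II. Problem and Algorithm

### A. Notation

Bold capitals collect the agents' vectors as rows, and a bar denotes the average over agents. We put $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\mathbf X^\perp=(I-J)\mathbf X$. The consensus error is $\Xi_k=\frac1N\|\mathbf X_k^\perp\|_F^2$. The spectral radius is written $\operatorname{spr}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

A power series $H(w)=\sum_{k\ge0}h_kw^k$ acts on sequences by convolution. Thus $w$ is the one-step delay and $s=1-w$ is the backward difference. We set $\|H\|_2^2=\sum_kh_k^2$ and $\|H\|_\infty=\sup_{|w|<1}|H(w)|$. By Cauchy–Schwarz,

$$(1-|w|)\,|H(w)|^2\le\|H\|_2^2\qquad(|w|<1).\tag{2}$$

### B. Problem Formulation

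All agents start at the same point, which we take as the origin. The assumptions are those of [1], with a symmetric mixing matrix.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta=F(0)-\inf F$ is finite.

**Assumption 2.** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.

**Assumption 3.** The matrix $W$ is symmetric and doubly stochastic, and $\|W-J\|_2\le\rho<1$.

Put $\delta=1-\rho$ and $\mathcal L=I-W$. At iteration $k$, agent $i$ makes two queries and forms

$$\hat g_{k,i}=\frac{f_i(x_{k,i}+\mu u_{k,i})-f_i(x_{k,i})}{\mu}\,u_{k,i}.\tag{3}$$

The $u_{k,i}$ are independent and uniform on $\{-1,1\}^d$. The estimates are the rows of $\mathbf G_k$.

**Definition 1.** In a *linear method of width $p$*, agent $i$ stores $\xi_{k,i}\in\mathbb R^{n\times d}$, whose first row is $x_{k,i}^\top$. Starting from $\xi_{0,i}=0$, it sends $\sigma_{k,i}\in\mathbb R^{p\times d}$ and updates by

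$$\sigma_{k,i}=D\xi_{k,i}+b'\hat g_{k,i}^\top,\qquad \xi_{k+1,i}=A\xi_{k,i}+b\,\hat g_{k,i}^\top-B\sum_j\mathcal L_{ij}\sigma_{k,j}.\tag{4}$$

The memory $n$, the real matrices $A,B,D$ and the real vectors $b,b'$ are arbitrary. They are common to all agents and iterations, except that $b,b'$ may take special values at $k=0$. The method is *zero-stable* if $\operatorname{spr}(A-\ell BD)\le1$ for all $\ell\in[0,1]$.

**Definition 2.** A method has *time constant* $\tau$ on $W$ if, for each $\zeta>0$, there is a finite $\Gamma$ such that

$$\frac1T\sum_{k<T}\mathbb E\|\nabla F(\bar x_k)\|^2\le\frac{\tau L\Delta}{T}+\Gamma\tag{5}$$

for all $T\ge1$ and all costs satisfying Assumptions 1 and 2.

**Remark 1.** Zero-stability concerns the recursion with the gradients switched off. The methods of [1]–[5] have it for every constant step size. In (5), the floor $\Gamma$ may depend on everything except the costs and $T$. Initialization terms proportional to $\|\nabla F(0)\|^2\le2L\Delta$ are counted in $\tau$. Linear speedup means $\tau=O(d/N)$.

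The class excludes time-varying coefficients, nonlinear updates, shared perturbations, and control variates that use $u_{k,i}$ directly.

### C. Algorithm Description

*1) Momentum gradient tracking.* ZO-MGT [1] is the recursion

$$\begin{aligned}\mathbf M_k&=\beta\mathbf M_{k-1}+(1-\beta)\mathbf G_k,\\ \mathbf Y_k&=W\mathbf Y_{k-1}+\mathbf M_k-\mathbf M_{k-1},\\ \mathbf X_{k+1}&=W\mathbf X_k-\eta\mathbf Y_k,\end{aligned}$$

with $\mathbf M_0=\mathbf Y_0=\mathbf G_0$. We call $\mathbf M_0=\mathbf Y_0=(1-\beta)\mathbf G_0$ the *rescaled initialization*; it needs no special first step.

With state $(\mathbf X_k,\mathbf M_{k-1},W\mathbf Y_{k-1}-\mathbf M_{k-1})$ and messages $(\mathbf X_k,\mathbf Y_k)$, both versions have width 2. The eigenvalues of $A-\ell BD$ are $\beta,1-\ell,1-\ell$, so both are zero-stable.

*2) Predictive tracking.* The tracker above exchanges the previous value of its variable. Algorithm 1 exchanges a damped linear prediction of the next value, and it chains $p$ such trackers. It stores $6p+4$ vectors.

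> **Algorithm 1: Zeroth-Order Predictive Tracking**
>
> **Input:** width $p$, time scale $t$, radius $\mu$, matrix $W$.
>
> Set $\eta=\frac1{500Lt}$, $\gamma=\frac pt$, $\beta=\frac1{1+\gamma}$ and $\beta'=\frac1{1+2\gamma}$. All variables start at zero.
>
> For $k=0,1,\dots$, each agent $i$ does the following.
>
> 1. Form $\hat g_{k,i}$ at $x_{k,i}=v^p_{k,i}$.
> 2. Pass the estimates through $3p$ successive exponential moving averages with factor $\beta$, and one more with factor $t/(t+1)$. Call the output $m_{k,i}$.
> 3. For $j=0,\dots,p$, set $\pi_i^j=2v^j_{k,i}-v^j_{k-1,i}-(\beta-\beta')c^j_{k,i}$. Send $\pi_i^1,\dots,\pi_i^p$.
> 4. Set $v^0_{k+1,i}=v^0_{k,i}-\eta m_{k,i}$.
> 5. For $j=1,\dots,p$, set $v^j_{k+1,i}=\frac12\big(\pi^j_i+\sum_lW_{il}\pi^j_l\big)+v^{j-1}_{k+1,i}-\pi^{j-1}_i$.
> 6. For $j=0,\dots,p$, set $c^j_{k+1,i}=\beta c^j_{k,i}+v^j_{k+1,i}-2v^j_{k,i}+v^j_{k-1,i}$.

## III. Theoretical Analysis

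We first limit how differently a zero-stable method can treat the network average and the disagreement (Lemma 1). A fast method must respond strongly to the average (Lemma 2), while its response to disagreement must be weak for the noise to stay bounded (Lemma 3). Lemma 4 is a converse for non-convex costs. These lemmas give Theorems 1 and 2.

In the lemmas and all proofs we take $L=1$. This amounts to dividing the costs by $L$ and multiplying $b,b'$ by $L$.

### A. Preliminaries and Transfer Functions

Projecting (4) on the eigenvectors of $\mathcal L$ gives

$$\mathbf X_k=-\sum_{l<k}h_{k-l}(\mathcal L)\mathbf G_l-h_k^0(\mathcal L)\mathbf G_0.\tag{6}$$

Here $h_k$ and $h^0_k$ are real polynomials, and $h_k^0=0$ if there is no special first step. For an eigenvalue $\ell$, the open-loop and closed-loop transfer functions are

$$\begin{aligned}H_\ell(w)&=\sum_{k\ge1}h_k(\ell)w^k=-w\,\mathbf e_1^\top\big(I-w(A-\ell BD)\big)^{-1}(b-\ell Bb'),\\ Z_\ell(w)&=\sum_{k\ge1}z_k(\ell)w^k=\frac{H_\ell(w)}{1+H_\ell(w)}.\end{aligned}$$

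Both are well defined as formal power series. If the method is zero-stable and $\ell\in[0,1]$, then $H_\ell$ is holomorphic in the unit disk. If also $\|Z_\ell\|_2<\infty$, then $H_\ell(1-Z_\ell)=Z_\ell$ throughout the disk.

**Lemma 1.** Let $\delta\le1/2$ and $\ell_j=\delta(1+j/p)$ for $j=0,\dots,p$. Every zero-stable linear method of width $p$ satisfies

$$|H_0(w)|\le11^p\Big(1+\frac{8\delta}{(1-|w|)^2}\Big)^p\max_j|H_{\ell_j}(w)|\qquad(|w|<1).$$

*Proof.* Put $\Lambda=w(I-wA)^{-1}$ and $R=D\Lambda B$. The $p\times p$ matrix $R(w)$ is holomorphic in the disk, and $R(0)=0$. For $\ell\in[0,1]$, zero-stability gives

$$\det(I+\ell R)=\frac{\det(I-w(A-\ell BD))}{\det(I-wA)}\ne0.$$

Hence $R(w)$ has no eigenvalue in $(-\infty,-1]$.

The Koebe map $\mathcal K(v)=4v/(1-v)^2$ sends the disk conformally onto $\mathbb C\setminus(-\infty,-1]$. Define $S(w)=\mathcal K^{-1}(R(w))$ by the holomorphic functional calculus. Then $S$ is holomorphic, $S(0)=0$ and $\operatorname{spr}S(w)<1$.

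We use the spectral form of Schwarz's lemma (see [20]), whose proof is short. The function $\operatorname{tr}S(w)^m$ is bounded by $p$ and vanishes to order at least $m$ at zero. Therefore $|\operatorname{tr}S(w)^m|\le p|w|^m$. Since $\operatorname{spr}S=\limsup_m|\operatorname{tr}S^m|^{1/m}$, we obtain $\operatorname{spr}S(w)\le|w|$. It follows that $\operatorname{spr}R(w)\le4/(1-|w|)^2$, and so

$$|\det(I+\ell_jR(w))|\le\Big(1+\frac{8\delta}{(1-|w|)^2}\Big)^p.\tag{7}$$

Solving (4) for the messages gives

$$H_\ell=H_0+\ell\,\mathbf e_1^\top\Lambda B\,(I+\ell R)^{-1}(D\Lambda b+b').$$

Thus, for fixed $w$, the product $H_\ell\det(I+\ell R)$ is a polynomial in $\ell$ of degree at most $p$. Its value at $\ell=0$ is $H_0$. Interpolate it at $\ell_0,\dots,\ell_p$. The absolute values of the Lagrange coefficients at zero sum to at most

$$\sum_{j=0}^p\frac{(2p)^p}{j!\,(p-j)!}=\frac{(4p)^p}{p!}\le11^p.$$

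Combining this with (7) proves the lemma. ∎

**Remark 2.** The memory $n$ does not appear in Lemma 1. Each exchanged vector contributes at most two powers of the time scale $1/(1-|w|)$, whatever the local filtering.

### B. Mean-Square Error Bounds

We next turn the guarantee (5) into a lower bound on the response of the average. We use two curvatures to cancel the special first step.

**Lemma 2.** If a linear method has time constant $\tau$, then $\tau\ge2$ and

$$\sum_{k\le30\tau}h_k(0)^2\ge\frac1{12\tau},\qquad\|Z_0\|_2^2\ge\frac1{170\tau}.$$

*Proof.* Let every cost be $\frac\lambda2\|x-x^\star\|^2$, with $\lambda\in\{1,\frac12\}$. The estimator (3) is unbiased on quadratics. By (6), $\mathbb E\bar x_k=(1-\alpha_k)x^\star$ for a scalar sequence $\alpha$ that does not depend on $x^\star$. It satisfies $\alpha_0=1$ and

$$1-\alpha_k=\lambda(H_0\alpha)_k+\lambda h_k^0(0).\tag{8}$$

Apply Jensen's inequality to (5). Let $\|x^\star\|\to\infty$ and then $T\to\infty$. This gives $\|\alpha\|_2^2\le\tau/(2\lambda)$, and in particular $\tau\ge2$.

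Write $\alpha$ for the sequence with $\lambda=1$ and $\alpha'$ for the one with $\lambda=\frac12$. Eliminating $h^0$ from (8) gives

$$1-2\alpha'+\alpha=H_0(\alpha'-\alpha)=Z_0(1-\alpha'),\tag{9}$$

where $1$ is the constant sequence. The second equality holds because the first implies $(1+H_0)(\alpha'-\alpha)=1-\alpha'$.

Since $\|2\alpha'-\alpha\|_2^2<7.5\tau$, the left side of (9) is at least $1/2$ at some index $k\le30\tau$. We also have

$$\|\alpha'-\alpha\|_2^2\le3\tau,\qquad\sum_{l<k}(1-\alpha_l')^2\le(\sqrt{30}+1)^2\tau\le42\tau.$$

Cauchy–Schwarz, applied to the two convolutions in (9) at this index, gives both claims. ∎

For the noise we use the following convex costs. Let $\Pi$ project onto the first $d-1$ coordinates, let $x^{(d)}$ be the last coordinate, and set

$$f_i(x)=\frac L2\|\Pi x\|^2+a_ix^{(d)},\qquad\sum_ia_i=0,\qquad\frac\zeta2\le|a_i|\le\zeta.\tag{10}$$

Such numbers exist for every $N\ge2$: use pairs $\pm\zeta$ and, if $N$ is odd, one triple $(\zeta,-\zeta/2,-\zeta/2)$. These costs satisfy Assumptions 1 and 2. Sums over $\ell$ below run over the eigenvalues of $\mathcal L$, with multiplicity.

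**Lemma 3.** Let $d\ge3$, $N\ge2$ and $\zeta>0$. On the costs (10), every linear method satisfies

$$\begin{aligned}\liminf_k\mathbb E\|\nabla F(\bar x_k)\|^2&\ge\frac{(d-2)\zeta^2}{4N}\|Z_0\|_2^2,\\ \liminf_k\mathbb E\,\Xi_k&\ge\frac{(d-2)\zeta^2}{4N}\sum_{\ell\ne0}\|Z_\ell\|_2^2.\end{aligned}\tag{11}$$

If the method has a finite time constant on $W$, then also

$$\frac{d-2}N\sum_\ell\|Z_\ell\|_2^2\le1.\tag{12}$$

*Proof.* With $g=\nabla f_i(x)$, coordinate $l$ of the estimate is

$$g_l+\sum_{j\ne l}g_ju_ju_l+\tfrac\mu2(d-1)u_l.$$

It has mean $g_l$ and variance at least $\|g\|^2-g_l^2$. Hence $\Pi\hat g_{k,i}=\Pi x_{k,i}+\omega_{k,i}$, where the $\omega_{k,i}$ are conditionally centered and conditionally independent across agents. Summing the variances over $l<d$ gives

$$\mathbb E\|\omega_{k,i}\|^2\ge(d-2)\big(\mathbb E\|\Pi x_{k,i}\|^2+\zeta^2/4\big).\tag{13}$$

Solving (6) in these coordinates gives

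$$\Pi x_{k,i}=-\sum_{l=1}^{k-1}\sum_j[z_{k-l}(\mathcal L)]_{ij}\,\omega_{l,j}+(\text{a linear function of }\mathbf G_0).\tag{14}$$

The terms on the right are orthogonal in mean square. Apply $J$ or $I-J$ to (14), take second moments, and use $\mathbb E\|\omega_{l,j}\|^2\ge(d-2)\zeta^2/4$. Since $\nabla F(\bar x_k)=\Pi\bar x_k$, this proves (11).

Now put $v_j=\liminf_k\mathbb E\|\omega_{k,j}\|^2>0$ and $M_{ij}=\sum_k[z_k(\mathcal L)]_{ij}^2$. By (14) and Fatou's lemma,

$$\liminf_k\mathbb E\|\nabla F(\bar x_k)\|^2\ge\|Z_0\|_2^2\,N^{-2}\sum_jv_j.$$

If the time constant is finite, the left side is finite, and $Z_0\neq0$ by Lemma 2. So every $v_j$ is finite.

Fatou's lemma, (13) and (14) also give $v\ge(d-2)Mv$ entrywise. Since $M$ is nonnegative and $v$ is positive, $M$ is finite and $(d-2)\operatorname{spr}M\le1$. Finally, $M$ is symmetric, so

$$\operatorname{spr}M\ge\frac1N\mathbf 1^\top M\mathbf 1=\frac1N\sum_\ell\|Z_\ell\|_2^2.$$

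This proves (12). ∎

Conversely, bounds on the transfer functions control the method on all smooth costs.

**Lemma 4.** Let Assumptions 1–3 hold and put $\epsilon=1/100$. Consider a linear method with no special first step and $H_0=\eta wK/s$, where $\eta>0$. Suppose that the coefficients of $K$ are nonnegative and sum to one, and let $\theta=\sum_jjK_j$. Suppose that there are $\chi,\psi\le\epsilon^2$ and $\kappa\le\epsilon$ with

$$\eta(1+\theta)\le\epsilon,\qquad d\|K\|_2^2/N\le\chi,\qquad\kappa^2\chi\le\psi,$$

and that every nonzero eigenvalue $\ell$ of $\mathcal L$ satisfies

$$\|H_\ell\|_\infty\le\kappa,\quad\eta\|H_\ell/s\|_\infty\le\kappa,\quad\eta\|H_\ell/s\|_2^2\le1,\quad d\|H_\ell\|_2^2\le\psi.\tag{15}$$

Then, with $\nu^2=\mu^2d^3$, for all $T\ge1$,

$$\begin{aligned}\frac1T\sum_{k<T}\mathbb E\|\nabla F(\bar x_k)\|^2&\le C\Big(\frac{\Delta+\zeta^2}{\eta T}+(\chi+\psi)\zeta^2+\nu^2\Big),\\ \frac1T\sum_{k<T}\mathbb E\,\Xi_k&\le C\Big(\frac{\Delta+\zeta^2}{\eta T}+\psi\zeta^2+\nu^2\Big).\end{aligned}$$

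*Proof.* For a sequence $Y$, write $[Y]^2=\sum_{k<T}\mathbb E\|Y_k\|^2$, using $\frac1N\|\cdot\|_F^2$ for matrices. A causal filter $H$ multiplies this norm by at most $\|H\|_\infty$. The factor is at most $\|H\|_2$ if the input is a martingale difference sequence or is supported at time zero. For matrices we apply these facts in an eigenbasis of $\mathcal L$.

Let $\bar m$ be the output of $K$ applied to the averaged estimates, so that $\bar x_{k+1}=\bar x_k-\eta\bar m_k$. Define the finite quantities

$$\mathsf g=[\nabla F(\bar x)],\quad\mathsf m=[\bar m],\quad\mathsf x=[\mathbf X^\perp],\quad\mathsf e=[\bar m-\nabla F(\bar x)].$$

*Noise.* The Taylor remainder in the numerator of (3) is at most $\mu^2d/2$. So the estimator has bias at most $\nu/2$ and second moment at most $2d\|\nabla f_i\|^2+\nu^2/2$, as in [1, Lemma 2]. Write $\mathbf G=\mathbf D+\mathbf R+\boldsymbol\Omega$, where $\mathbf D_k$ has rows $\nabla f_i(\bar x_k)$ and $\boldsymbol\Omega_k$ is the centered noise. Assumptions 1 and 2 give

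$$[\mathbf R]\le\mathsf x+\sqrt T\nu,\qquad[\boldsymbol\Omega]\le2\sqrt d\,\mathsf n,\qquad\text{where }\mathsf n=\mathsf x+\mathsf g+\sqrt T(\zeta+\nu).$$

*Consensus.* The sequence $s\mathbf D^\perp$ has norm at most $\zeta$ at time zero, and at most $\eta\|\bar m_{k-1}\|$ at time $k\ge1$. Apply $H_\ell/s$ to it, and apply $H_\ell$ to $\mathbf R^\perp$ and $\boldsymbol\Omega^\perp$. By (6) and (15),

$$\mathsf x\le\zeta/\sqrt\eta+\kappa\mathsf m+\kappa(\mathsf x+\sqrt T\nu)+2\sqrt\psi\,\mathsf n.\tag{16}$$

*Momentum.* The coefficients of $(1-K)/s$ are the tail sums of $K$. They lie in $[0,1]$ and add up to $\theta$. Apply this filter to $s\nabla F(\bar x)$, and use $\|\nabla F(0)\|^2\le2\Delta$. By conditional independence, the averaged noise has norm $[\boldsymbol\Omega]/\sqrt N$. Therefore

$$\mathsf e\le\sqrt{2\theta\Delta}+\theta\eta\,\mathsf m+\mathsf x+\sqrt T\nu+2\sqrt\chi\,\mathsf n.\tag{17}$$

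*Descent.* As in [1, Lemma 5], smoothness and $\eta\le1/2$ give

$$F(\bar x_{k+1})\le F(\bar x_k)-\tfrac\eta2\|\nabla F(\bar x_k)\|^2-\tfrac\eta4\|\bar m_k\|^2+\tfrac\eta2\|\bar m_k-\nabla F(\bar x_k)\|^2.$$

Summing over $k<T$ yields

$$\mathsf g^2+\mathsf m^2/2\le2\Delta/\eta+\mathsf e^2.\tag{18}$$

Put $V^2=(\Delta+\zeta^2)/\eta+T(\chi+\psi)\zeta^2+T\nu^2$. The coefficient of $\mathsf x$ on the right of (16) is at most $3\epsilon$. Absorbing it and substituting into (17) gives $\mathsf e\le5\epsilon(\mathsf g+\mathsf m)+CV$. Then (18) gives $\mathsf g+\mathsf m\le CV$, which is the first claim. Returning to (16),

$$\mathsf x^2\le C\big(\zeta^2/\eta+(\kappa^2+\psi)V^2+T\psi\zeta^2+T\nu^2\big).$$

Since $(\kappa^2+\psi)(\chi+\psi)\le2\psi$, the second claim follows. ∎

### C. Optimal Convergence Rate

The trade-off is described by the function

$$\Psi_p(\tau)=\frac d\tau\Big(1+\frac{\delta\tau^2}{p^2}\Big)^{-2p}.$$

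**Theorem 1.** Let $d\ge3$, $p\ge1$, $N\ge2p+2$ and $\rho\in[1/2,1)$. There is a matrix $W$ satisfying Assumption 3 with the following property. If a zero-stable linear method of width $p$, even one designed for this $W$, has time constant $\tau$ on $W$, then

$$\tau\ge c\,d/N\qquad\text{and}\qquad\Psi_p(\tau)\le C^p.\tag{19}$$

Moreover, on the costs (10), whatever the radius $\mu>0$,

$$\liminf_k\mathbb E\|\nabla F(\bar x_k)\|^2\ge\frac{c\,d\zeta^2}{N\tau},\qquad\liminf_kL^2\,\mathbb E\,\Xi_k\ge C^{-p}\Psi_p(\tau)\zeta^2.\tag{20}$$

*Proof.* Divide the agents into groups $\mathcal V_0,\dots,\mathcal V_p$, each of size at least $\lfloor N/(p+1)\rfloor$. Let $Q_j$ be the orthogonal projection onto the zero-sum vectors supported in $\mathcal V_j$. With the $\ell_j$ of Lemma 1, set

$$\mathcal L=\delta(I-J)+\sum_{j=0}^p(\ell_j-\delta)Q_j.$$

All entries of $W=I-\mathcal L$ are positive. The nonzero eigenvalues of $\mathcal L$ lie in $[\delta,2\delta]$, so Assumption 3 holds. Each $\ell_j$ has multiplicity at least $|\mathcal V_j|-1\ge N/(3p+3)$.

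The first inequalities in (19) and (20) follow from Lemmas 2 and 3. By Lemma 3 and the bound on the multiplicities, the other two follow once we show

$$\sum_{j=0}^p\|Z_{\ell_j}\|_2^2\ge\frac{C^{-p}}{\tau}\Big(1+\frac{\delta\tau^2}{p^2}\Big)^{-2p}.\tag{21}$$

Let $r=\tau/(\tau+p)$. If some $\|Z_{\ell_j}\|_2^2$ exceeds $(1-r)/4\ge1/(8\tau)$, then (21) holds.

Otherwise (2) gives $|Z_{\ell_j}|\le1/2$ on the circle $|w|=r$. Hence $|H_{\ell_j}|\le2|Z_{\ell_j}|$ there. Also $1+8\delta/(1-r)^2\le16(1+\delta\tau^2/p^2)$. Square the inequality of Lemma 1 and integrate over this circle. By Parseval's identity,

$$\sum_kh_k(0)^2r^{2k}\le4\cdot176^{2p}\Big(1+\frac{\delta\tau^2}{p^2}\Big)^{2p}\sum_j\|Z_{\ell_j}\|_2^2.$$

For $k\le30\tau$ we have $r^{2k}\ge e^{-60p}$. By Lemma 2, the left side is at least $e^{-60p}/(12\tau)$. This proves (21). ∎

**Theorem 2.** Algorithm 1 is a zero-stable linear method of width $p$. Let Assumptions 1–3 hold, let $t\ge6p/\sqrt\delta$, and suppose that

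$$\chi=\frac d{Nt}\qquad\text{and}\qquad\psi=\frac dt\Big(\frac{32p^2}{\delta t^2}\Big)^{2p}$$

are at most $10^{-4}$. Then, for all $T\ge1$,

$$\begin{aligned}\frac1T\sum_{k<T}\mathbb E\|\nabla F(\bar x_k)\|^2&\le C\Big(\frac{t(L\Delta+\zeta^2)}T+(\chi+\psi)\zeta^2+\mu^2L^2d^3\Big),\\ \frac{L^2}T\sum_{k<T}\mathbb E\,\Xi_k&\le C\Big(\frac{t(L\Delta+\zeta^2)}T+\psi\zeta^2+\mu^2L^2d^3\Big).\end{aligned}\tag{22}$$

In particular, the algorithm has time constant $Ct$.

*Proof.* The messages are linear in the stored variables, so the method has width $p$. Steps 3 and 6 compute $\pi^j=((1-q)v^j)_{k+1}$, where

$$q=s^2\,\frac{1-\beta'w}{1-\beta w}=\frac{1+\gamma}{1+2\gamma}\,s^2\,\frac{s+2\gamma}{s+\gamma}.$$

Put $a=\ell/2$. In the eigenspace of $\ell$, step 5 reads $(a+(1-a)q)v^j=qv^{j-1}$. Thus

$$H_\ell=\frac{\eta wK}s\Big(\frac q{a+(1-a)q}\Big)^p,\qquad K=\frac1{1+ts}\Big(\frac\gamma{s+\gamma}\Big)^{3p}.\tag{23}$$

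*Zero-stability.* For $|w|<1$ we have $\operatorname{Re}s>0$. By conjugation symmetry, assume $\operatorname{Im}s\ge0$. Let $\phi=\arg(s+\gamma)-\arg(s+2\gamma)$, so that $0\le\phi\le\arg s<\pi/2$. Then

$$0\le\arg q=2\arg s-\phi<\pi-\phi,\qquad\sin\phi=\frac{\gamma\operatorname{Im}s}{|s+\gamma|\,|s+2\gamma|}.\tag{24}$$

Since $q\ne0$, it follows that $a+(1-a)q\ne0$ for all $a\in[0,1]$.

The state matrix is block triangular. The moving averages and stage $0$ have eigenvalues in $[0,1]$. The block $A_j$ of each later stage has $\det(I-wA_j)=(1-\beta w)(a+(1-a)q)$, which has no zero in the disk. So the method is zero-stable.

*Attenuation.* Let $\ell$ be a nonzero eigenvalue. Then $1\ge a\ge\delta/2\ge\gamma^2$. We have $|q|\le2|s|^2$, and we claim that

$$|a+(1-a)q|\ge\frac{a\gamma}{8|s+\gamma|}.\tag{25}$$

The right side is at most $a/8$. There are three cases.

- If $|s|\le\gamma/2$, then $|q|\le a/2$, so the left side is at least $a/2$.
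- If $\arg s\le\pi/4$, then $\operatorname{Re}q\ge0$, so the left side is at least $a$.
- Otherwise $\operatorname{Im}s\ge|s|/\sqrt2$ and $|s+2\gamma|\le5|s|$. By (24), the left side is at least $a\sin\phi\ge a\gamma/(8|s+\gamma|)$.

Put $\vartheta=(32\gamma^2/\delta)^p\le1$. From (23), (25) and $|s|\le|s+\gamma|$,

$$|H_\ell|\le\frac{\eta\vartheta}{|s+\gamma|},\qquad|H_\ell/s|\le\frac{\eta\vartheta}{|s+\gamma|^2}.$$

Now $\|1/(s+\gamma)\|_\infty=1/\gamma$, $\|1/(s+\gamma)\|_2^2\le1/(2\gamma)$ and $\eta\le\gamma/500$. Hence (15) holds with $\kappa=\vartheta/100$ and $\psi=d\vartheta^2/t$. Also $\theta=4t$, $\|K\|_2^2\le1/t$ and $\kappa^2\chi\le\psi$. Lemma 4 gives (22). ∎

**Corollary 1.** There is a universal $C_1>1$ such that the following holds. Let $\rho\in[1/2,1)$, $N\ge2p+2$ and $d\sqrt\delta\ge C_1^p$. In the worst case over networks satisfying Assumption 3, the best time constant of a zero-stable linear method of width $p$ is

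$$\Theta\Big(\frac dN+\frac p{\sqrt\delta}\big(d\sqrt\delta\big)^{1/(4p+1)}\Big),\tag{26}$$

with universal constants.

*Proof.* Put $y=\tau\sqrt\delta/p$. By (19),

$$d\sqrt\delta\le C^pp\,y(1+y^2)^{2p}\le(8C)^p\max\{1,y\}^{4p+1}.$$

If $C_1>8C$, this forces $y>1$ and then $y\ge c(d\sqrt\delta)^{1/(4p+1)}$. Together with $\tau\ge cd/N$, this is the lower bound.

In Theorem 2 we have $\psi\le d\sqrt\delta\,\big(6p/(t\sqrt\delta)\big)^{4p+1}$. Its hypotheses therefore hold when $t$ is a large constant times the expression in (26). ∎

**Remark 3.** In Theorem 2, $\psi\le64^{2p}\Psi_p(t)$. So its heterogeneity terms match (20) up to a factor $C^p$, both for $\Xi_k$ and for the sum $\|\nabla F(\bar x_k)\|^2+L^2\Xi_k$.

**Remark 4.** The barrier is the price of zero-stability. In (23), take $p=1$ and replace $q$ by

$$q=(1+\varepsilon)^m\,\frac{s^{m+1}}{(s+\varepsilon)^m},\qquad m\ge1.$$

Then $1-q$ is still strictly causal, and $|q-s|\le m\varepsilon(1+\varepsilon)^m$ in the disk. Since $|a+(1-a)s|\ge a$, a small $\varepsilon$ gives $|a+(1-a)q|\ge\delta/4$ for all $a\in[\delta/2,1]$. With the power $m+1$ in place of $3p$, Lemma 4 applies for large $t$ with $\psi=O_{m,\delta}(d\,t^{-2m-3})$. For $m\ge2$ this beats Theorem 1, so such a method has an exponentially growing mode on some slower network.

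## IV. Comparison with ZO-MGT

The comparison in this section is analytical and uses no simulations.

### A. Speed and Consensus

For either initialization, ZO-MGT has

$$H_\ell=\frac{\eta(1-\beta)\,w\,s}{(1-\beta w)\,(1-(1-\ell)w)^2}.\tag{27}$$

**Theorem 3.** Let $N\ge2$ and $\rho\in[1/2,1)$, and let $d\delta$ exceed a large universal constant.

(a) Take $W=J+\rho(I-J)$, any $\eta>0$, any $\beta\in[0,1)$ and either initialization. If ZO-MGT has time constant $\tau$, then

$$\tau\ge c\Big(\frac dN+\Big(\frac d{\delta^3}\Big)^{1/4}\Big).$$

On the costs (10), $\liminf_kL^2\mathbb E\,\Xi_k\ge c\,d\zeta^2/(\delta^3\tau^4)$. If $\beta=0$, then also $\tau\ge c\sqrt{d/\delta}$.

(b) Take $t\ge10^4\big(d/N+(d/\delta^3)^{1/4}\big)$, $\beta=1-1/t$, $\eta=1/(200Lt)$ and the rescaled initialization. Under Assumptions 1–3, ZO-MGT satisfies (22) with $\chi=d/(Nt)$ and $\psi=d/(\delta^3t^4)$.

*Proof.* (a) We have $h_k(0)=\eta(1-\beta^k)\le\eta\min\{1,(1-\beta)k\}$. Lemma 2 therefore gives $\eta\ge c/\tau$ and $\eta(1-\beta)\ge c/\tau^2$. Evaluating (27) at $\ell=\delta$ and $w=\rho$ gives

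$$H_\delta(\rho)\ge\frac{\eta(1-\beta)}{8\delta(1-\beta+\delta)}\ge\frac1{16}\min\Big\{\frac\eta\delta,\frac{\eta(1-\beta)}{\delta^2}\Big\}.$$

By (2), it follows that $\|Z_\delta\|_2^2\ge c\delta\min\{1,(\delta\tau)^{-4}\}$.

The eigenvalue $\delta$ has multiplicity $N-1$, so (12) gives $d\delta\min\{1,(\delta\tau)^{-4}\}\le C$. Since $d\delta$ is large, this forces $\delta\tau>1$ and $\tau^4\ge cd/\delta^3$. Lemmas 2 and 3 give $\tau\ge cd/N$, and (11) gives the consensus bound. For $\beta=0$ we have $H_\delta(\rho)\ge c/(\delta\tau)$, and the same argument gives $\tau^2\ge cd/\delta$.

(b) Here $K=(1-\beta)/(1-\beta w)$, so $\theta=t-1$ and $\|K\|_2^2\le1/t$. For a nonzero eigenvalue $\ell$ we have $|1-\ell|\le\rho$. Therefore

$$\|(1-(1-\ell)w)^{-2}\|_\infty\le\delta^{-2},\qquad\|(1-(1-\ell)w)^{-2}\|_2^2\le2\delta^{-3}.$$

Using $|s|\le2|1-\beta w|$ in (27), we obtain

$$\|H_\ell\|_\infty\le\frac{2\eta}{t\delta^2},\quad\|H_\ell\|_2^2\le\frac{8\eta^2}{t^2\delta^3},\quad\|H_\ell/s\|_\infty\le\frac\eta{\delta^2},\quad\|H_\ell/s\|_2^2\le\frac{\eta^2}{t\delta^4}.$$

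Since $\delta t\ge1$, Lemma 4 applies with $\kappa=1/(100\,\delta^2t^2)$. ∎

The table gives the orders under the hypotheses of Corollary 1 and Theorem 3. The floors are those caused by heterogeneity. Algorithm 1 improves on ZO-MGT even when it sends half as many vectors.

| Method | Vectors sent | Least $\tau$, apart from $d/N$ | Floor of $L^2\Xi/(d\zeta^2)$ | Largest $N$ with linear speedup |
|---|---|---|---|---|
| ZO-MGT, rescaled and best tuned | 2 | $(d/\delta^3)^{1/4}$ | $\delta^{-3}\tau^{-4}$ | $(d\delta)^{3/4}$ |
| Optimal zero-stable, $p=1$ | 1 | $(d/\delta^2)^{1/5}$ | $\delta^{-2}\tau^{-5}$ | $(d\sqrt\delta)^{4/5}$ |
| Optimal zero-stable, $p=2$ | 2 | $(d/\delta^4)^{1/9}$ | $\delta^{-4}\tau^{-9}$ | $(d\sqrt\delta)^{8/9}$ |

### B. The Stated Suppression Rate

Theorem 1 of [1] states the stationarity floor $O(\mu^2L^2d^3+(1-\beta)^2d\zeta^2/N)$. For fixed $d$, $N$ and $\rho$, its hypotheses allow $\eta=(1-\beta)/(4L)$ whenever $\beta$ is close enough to one.

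**Proposition 1.** Let $d\ge3$, $N\ge2$, $\beta\in[0,1)$ and $\eta=(1-\beta)/(4L)$. On the costs (10), for every $\mu>0$ and every $W$ satisfying Assumption 3, ZO-MGT has

$$\liminf_k\mathbb E\|\nabla F(\bar x_k)\|^2\ge\frac{(1-\beta)(d-2)\zeta^2}{128N}.$$

*Proof.* By (27),

$$H_0(1-\eta)=\frac{(1-\beta)(1-\eta)}{1-\beta+\beta\eta}\ge\frac35.$$

Either $\|Z_0\|_2=\infty$, or $Z_0(1-\eta)\ge3/8$ and (2) gives $\|Z_0\|_2^2\ge\eta/8$. In both cases (11) proves the claim. ∎

Letting $\mu\to0$ and then $\beta\to1$ contradicts the stated floor for any implied constant independent of $\beta$ and $\mu$. In the proof in [1], the noise term carries the Lyapunov weight $\eta/(1-\beta)$, and the next display replaces this weight by $\eta$.

The experiment on $\beta$ in [1] is consistent with our results, because it measures the consensus error. That error does carry the factor $\eta^2(1-\beta)^2$, as the proof of Theorem 3 shows.

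## V. Conclusion

Among linear, time-invariant, zero-stable methods on symmetric networks, $p$ exchanged vectors allow the consensus error to fall with the power $4p+1$ of the time constant. No amount of local filtering gives a higher power in the worst case. Because zeroth-order noise grows with the disagreement, the same exponent determines where linear speedup ends. ZO-MGT reaches the power 4, and predictive tracking reaches the optimal power 9 with the same queries and communication.

Our lower bound counts all initialization terms in the time constant. It remains open whether the bound persists when those terms are charged separately, and whether it extends to adaptive momentum rules.
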